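\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\conv}{\mathrm{Conv}}
\newcommand{\eps}{\varepsilon}

\title[An elementary proof of an optimal homotopy]{An elementary proof of an optimal homotopy for critical points on hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of a theorem of Lindberg, Monin and Rose on linear optimization over a generic hypersurface with Newton polytope $\conv\{0,d_1e_1,\ldots,d_ne_n\}$, where $d_1\le\cdots\le d_n$. It states that there are $d_1(d_2-1)\cdots(d_n-1)$ complex critical points and that a straight line homotopy from one binomial system finds them all. We derive both assertions from a single estimate, which shows that a small perturbation of the binomial system creates no new solutions. The only results we quote are the implicit function theorem and Chevalley's theorem on constructible sets.
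\end{abstract}

\maketitle

\section{Introduction}

A basic polynomial program asks for the minimum of a linear function on a hypersurface,
\begin{equation}\label{eq:opt}
\min_{x\in\R^n}\ u^Tx\quad\text{subject to}\quad f(x)=0. \tag{Opt}
\end{equation}
Here $f=\sum_{\alpha\in\A}c_\alpha x^\alpha$ has a finite support $\A\subset\N^n$, whose convex hull is the \emph{Newton polytope} of $f$. Writing $\partial_i=\partial/\partial x_i$, we obtain the smooth critical points of \eqref{eq:opt} by solving the \emph{Lagrange system}
\[
\Lag_{u,f}(x,\lambda)=\bigl(u_1-\lambda\,\partial_1f,\ \ldots,\ u_n-\lambda\,\partial_nf,\ f\bigr)=0 .
\]
Its number of solutions in $\C^{n+1}$ is the \emph{algebraic degree} of \eqref{eq:opt}.

For generic $u$ and generic $f$ of degree $d$, this number is $d(d-1)^{n-1}$, a case of the formula of Nie and Ranestad \cite{NR}. For sparse programs, Lindberg, Monin and Rose \cite{LMRdegree} used intersection theory on toric varieties to express the algebraic degree as a mixed volume, under hypotheses on the supports. Degrees of linear optimization have also been related to Chern--Mather classes \cite{MRWW} and, more recently, to polar degrees and discriminants \cite{Goertz}.

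In \cite[Theorems 3.3 and 4.1]{LMR}, Lindberg, Monin and Rose treat the Newton polytope $\conv\{0,d_1e_1,\ldots,d_ne_n\}$. They determine the algebraic degree and give a binomial start system $B$ from which a straight line homotopy reaches every critical point, with no wasted paths. Their argument solves a tropical system to construct a polyhedral homotopy \cite{HS}. It then passes to the actual target by means of Bernstein's theorem \cite{Bernstein}, the parameter continuation theorem \cite{MS,SW} and the mixed volume results of \cite{LMRdegree}. We know of no other proof of the full statement.

The proof given here uses none of these results. We show directly that all systems of a suitable shape near $B$ have the same number of solutions as $B$. After a rescaling of equations, these systems include an open set of Lagrange systems, which gives the algebraic degree. They also include the beginning of the homotopy, which gives its correctness.

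The theorem and the system $B$ are due to \cite{LMR}, and our argument borrows other familiar ideas. The two propositions in Section~\ref{sec:homotopy} are standard in numerical algebraic geometry: the first is a relative of the parameter continuation theorem (see \cite{BB} for a short proof of the latter), and the second is the usual ``gamma trick'' \cite{SW}. Our estimate is a direct form of the condition of having no solutions at infinity, known from the weighted B\'ezout theorem \cite[Chapter VIII]{Mondal}. Weighted degrees were used in homotopies for critical points in \cite{LSSV}. Finally, the family \eqref{eq:family} below is the polyhedral homotopy defined by the lifting in \cite{LMR}. What we add is to combine the estimate with the observation that this family consists of rescaled Lagrange systems, so that no root count has to be imported.

In Section~\ref{sec:homotopy} we prove the two general facts about homotopies that we need. Section~\ref{sec:start} contains the estimate, and in Section~\ref{sec:main} we state and prove the theorem.

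\section{Straight line homotopy continuation}\label{sec:homotopy}

A solution of a square polynomial system is \emph{nonsingular} if the Jacobian matrix is invertible there. For $N\geq 1$, we call a square system \emph{$N$-regular} if it has exactly $N$ complex solutions and all of them are nonsingular. Multiplying equations by nonzero constants preserves this property.

Let $F(y;q)$ be a square system in $y\in\C^m$ that depends polynomially on $q\in\C^k$. We use the implicit function theorem in the following form. A nonsingular solution of $F(\,\cdot\,;q_0)$ has arbitrarily small open neighborhoods $W$ such that, for all $q$ close enough to $q_0$, the system $F(\,\cdot\,;q)$ has exactly one solution in $W$. This solution is nonsingular and analytic in $q$.

A property holds for \emph{generic} $q$ if it holds outside the zero set of a nonzero polynomial. Such a polynomial cannot vanish on all of $\R^k$, so generic real data are covered as well. Otherwise, topological terms refer to the Euclidean topology. A subset of $\C^k$ is \emph{constructible} if it is a finite union of sets $\{g_1=\cdots=g_s=0,\ h\neq0\}$, with $s\ge0$ and $g_j,h$ polynomials. Constructible sets are closed under finite unions and complements.

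\begin{theorem}[Chevalley {\cite[Theorem 3.16]{Harris}}]\label{thm:chevalley}
The projection to $\C^k$ of a constructible subset of $\C^k\times\C^l$ is constructible.
\end{theorem}

\begin{proposition}\label{prop:generic}
If $F(\,\cdot\,;q)$ is $N$-regular for all $q$ in a nonempty open subset of $\C^k$, then it is $N$-regular for generic $q$.
\end{proposition}

\begin{proof}
Let $S_j$ be the set of $q$ for which there are at least $j$ distinct solutions, and $T$ the set for which there is a singular solution. These are projections of constructible sets. Hence the set $S_N\setminus(S_{N+1}\cup T)$ of $N$-regular parameters is constructible. It contains a nonempty open set, so it does not lie in a hypersurface. One of its nonempty pieces therefore involves no nonzero equation, and has the form $\{h\neq0\}$.
\end{proof}

\begin{proposition}\label{prop:gamma}
Let $F$ and $G$ be square systems in $y\in\C^m$. Suppose that $F$ is $N$-regular, and that $G+zF$ is $N$-regular for all $z$ in a neighborhood of $0\in\C$. Then for all $\gamma\in\C^*$ outside finitely many rays from the origin, the solutions of
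\[
H(y;t)=(1-t)G(y)+\gamma tF(y)=0,\qquad t\in[0,1],
\]
are nonsingular and form $N$ disjoint smooth paths, which match the solutions of $G$ bijectively with those of $F$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:generic}, $G+zF$ is $N$-regular for all but finitely many $z\in\C$, and $0$ is not an exception. Take $\gamma$ off the rays through the exceptions. Then
\[
H(\,\cdot\,;t)=(1-t)\Bigl(G+\frac{\gamma t}{1-t}F\Bigr)
\]
is $N$-regular for $0\le t<1$, and so is $H(\,\cdot\,;1)=\gamma F$. Near any $t_0\in[0,1]$, the implicit function theorem extends the $N$ solutions to $N$ disjoint smooth paths, and these account for all solutions because there are only $N$. The solution set is thus an $N$-sheeted covering of $[0,1]$, and every covering of an interval is trivial.
\end{proof}

Each path solves $\frac{\partial H}{\partial y}\dot y+\frac{\partial H}{\partial t}=0$ with $\frac{\partial H}{\partial y}$ invertible, so these are the paths that a homotopy algorithm tracks. As usual, \emph{generic $\gamma$} means $\gamma\in\C^*$ outside finitely many rays.

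\section{Binomial start system}\label{sec:start}

From now on we fix integers $1\le d_1\le\cdots\le d_n$ and set
\[
\Delta=\conv\{0,d_1e_1,\ldots,d_ne_n\},\qquad N=d_1(d_2-1)\cdots(d_n-1).
\]
Given nonzero constants $u_1,\ldots,u_n$ and $c_0,\ldots,c_n$, the start system of \cite{LMR} is
\begin{equation}\label{eq:B}
B(x,\lambda)=\bigl(u_1-d_1c_1\lambda x_1^{d_1-1},\ \ldots,\ u_n-d_nc_n\lambda x_n^{d_n-1},\ c_0+c_1x_1^{d_1}\bigr).
\end{equation}

Give the monomial $x^\alpha$ the \emph{weight} $w(\alpha)=\sum_i\alpha_i/d_i$, so that $\alpha\in\Delta$ exactly when $w(\alpha)\le1$. Let $V$ be the finite dimensional vector space of systems
\[
P=\bigl(v_1-\lambda p_1(x),\ \ldots,\ v_n-\lambda p_n(x),\ p_0(x)\bigr),\qquad v_i\in\C,
\]
where the monomials of $p_0$ have weight at most $1$ and, for $i\ge1$, those of $p_i$ have weight at most $1-1/d_i$. Then $B\in V$. Since $\partial_i$ lowers weights by $1/d_i$, the space $V$ also contains every Lagrange system whose constraint is supported in $\Delta$.

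\begin{lemma}\label{lem:stable}
Suppose $d_i\ge2$ for all $i\ge2$. Then $B$ has an open neighborhood in $V$ that consists of $N$-regular systems.
\end{lemma}

\begin{proof}
We first solve $B$. The last equation gives $d_1$ values of $x_1$, the first then determines $\lambda$, and for $2\le i\le n$ the $i$-th gives $d_i-1$ values of $x_i$. All these values are nonzero. With equations and unknowns taken in this order, the Jacobian is triangular with nonzero diagonal entries. Hence $B$ is $N$-regular.

Next, take a sequence of systems $P\to B$ in $V$ and a solution $(x,\lambda)$ of each, omitting the index of the sequence. We claim that these solutions are bounded. Put
\[
r=\max\bigl\{1,|x_1|^{d_1},\ldots,|x_n|^{d_n}\bigr\},\qquad\text{so that}\qquad |x^\alpha|\le r^{w(\alpha)} .
\]
Eventually $v_i\neq0$, and then $1/\lambda=p_i(x)/v_i$. The coefficients of $p_0$ tend to those of $c_0+c_1x_1^{d_1}$, and the coefficients of $p_i/v_i$ tend to those of $b_ix_i^{d_i-1}$, where $b_i=d_ic_i/u_i\ne0$. Therefore
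\begin{align}
0&=c_0+c_1x_1^{d_1}+o(r),\label{eq:est1}\\
1/\lambda&=b_ix_i^{d_i-1}+o\bigl(r^{1-1/d_i}\bigr),\qquad 1\le i\le n.\label{eq:est2}
\end{align}
Suppose $r\to\infty$ along a subsequence. By \eqref{eq:est1}, the number $\rho=\max\{1,|x_1|^{d_1}\}$ is $o(r)$. For $i\geq 2$, compare \eqref{eq:est2} for the indices $1$ and $i$. Since $d_1\le d_i$ and $d_i\ge2$, we get
\[
|b_i|\,|x_i|^{d_i-1}\le|b_1|\,\rho^{1-1/d_i}+o\bigl(r^{1-1/d_i}\bigr)=o\bigl(r^{1-1/d_i}\bigr),
\]
that is, $|x_i|^{d_i}=o(r)$. Every term in the maximum defining $r$ is now $o(r)$, which is absurd. So $r$ is bounded, and the errors in \eqref{eq:est1} and \eqref{eq:est2} tend to zero. It follows that $x_1^{d_1}\to-c_0/c_1\neq0$, and then \eqref{eq:est2} with $i=1$ shows that $\lambda$ is bounded too. This proves the claim.

Finally, the implicit function theorem gives disjoint open neighborhoods $W_1,\ldots,W_N$ of the solutions of $B$ such that every system near $B$ has exactly one solution in each $W_j$, and this solution is nonsingular. Suppose systems arbitrarily near $B$ had solutions outside $\bigcup_jW_j$. By the claim, these would accumulate at a solution of $B$ outside $\bigcup_jW_j$, and there is none.
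\end{proof}

\section{Sparse and general hypersurfaces}\label{sec:main}

Let $\A\subseteq\Delta\cap\N^n$ be any support that contains the vertices of $\Delta$. We identify polynomials supported in $\A$ with points of $\C^\A$. In the theorem, $B$ is formed from the objective $u$, the constant term $c_0$ of $f$, and the coefficients $c_i$ of $x_i^{d_i}$ in $f$.

\begin{theorem}[{\cite[Theorem 4.1]{LMR}}]\label{thm:main}
For generic $(u,f)\in\C^n\times\C^\A$, the Lagrange system $\Lag_{u,f}$ has exactly
\[
N=d_1(d_2-1)\cdots(d_n-1)
\]
solutions in $\C^{n+1}$, all nonsingular. For such $(u,f)$ and generic $\gamma$, the solutions of
\[
H(x,\lambda;t)=(1-t)B(x,\lambda)+\gamma t\,\Lag_{u,f}(x,\lambda)=0,\qquad t\in[0,1],
\]
are nonsingular and form $N$ disjoint smooth paths, which match the solutions of $B$ bijectively with those of $\Lag_{u,f}$.
\end{theorem}

\begin{proof}
If $n\geq2$ and $d_1=d_2=1$, then $N=0$, and $B$ and $\Lag_{u,f}$ both begin with $u_1-\lambda c_1$ and $u_2-\lambda c_2$. When $u_1c_2\neq u_2c_1$ and $\gamma\notin\R_{\le0}$, the system $H$ has no solution for any $t\in[0,1]$, as required. So assume $d_i\ge2$ for all $i\ge2$.

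To count solutions, fix any nonzero constants in \eqref{eq:B} and let $U\subset V$ be the neighborhood from Lemma~\ref{lem:stable}. For $\eps\neq0$, consider the data
\[
u^\eps=(u_1,\eps u_2,\ldots,\eps u_n),\qquad f^\eps=c_0+c_1x_1^{d_1}+\eps\sum_{i\ge2}c_ix_i^{d_i}\in\C^\A .
\]
Let $D_\eps:V\to V$ divide equations $2,\ldots,n$ by $\eps$. Then
\begin{equation}\label{eq:family}
D_\eps\Lag_{u^\eps,f^\eps}=B+\eps\Bigl(0,\ldots,0,\sum_{i\ge2}c_ix_i^{d_i}\Bigr).
\end{equation}
Fix $\eps\ne0$ so small that this system lies in $U$. The preimage of $U$ under the linear map $(u',f')\mapsto D_\eps\Lag_{u',f'}$ is then a nonempty open subset of $\C^n\times\C^\A$ on which $\Lag_{u',f'}$ is $N$-regular. By Proposition~\ref{prop:generic}, the generic Lagrange system is $N$-regular.

Now take any $(u,f)$ for which $\Lag_{u,f}$ is $N$-regular and all $u_i$ and $c_i$ are nonzero, and form $B$ from these data. By Lemma~\ref{lem:stable}, $B+z\Lag_{u,f}$ is $N$-regular for all $z$ near $0$. Proposition~\ref{prop:gamma} gives the statement about $H$.
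\end{proof}

Apart from the case $N=0$, the proof uses no relation between the constants in $B$ and the target. Any nonzero constants may therefore be used in the start system.

Taking $d_1=\cdots=d_n=d$ and $\A=\Delta\cap\N^n$ gives the result for general hypersurfaces.

\begin{corollary}[{\cite[Theorem 3.3]{LMR}}]
For generic $u$ and generic $f$ of degree $d\ge2$, the algebraic degree of \eqref{eq:opt} is $d(d-1)^{n-1}$. For generic $\gamma$, the homotopy $H$ finds all critical points and tracks one path for each.
\end{corollary}

A small case shows what the excluded rays look like and why the smallest exponent must appear in the last equation of $B$.

\begin{example}
Let $u=(2,3)$ and $f=x_1^2+x_2^3-1$, so that $N=4$. For $z\neq-1$, the system $B+z\Lag_{u,f}=0$ is equivalent to
\[
x_1=x_2^2=1/\lambda,\qquad x_2^4+\frac{z}{1+z}\,x_2^3-1=0 .
\]
It is $4$-regular unless $27z^4+256(1+z)^4=0$. Hence $\gamma$ must avoid the rays through $-1$ and through the four roots of this equation.

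If the last equation of $B$ were $x_2^3-1$ instead of $x_1^2-1$, there would be only three start solutions. Adding $\eps x_1^2$ to it would give $\eps x_2^4+x_2^3-1=0$, which has a fourth root near $-1/\eps$. The inequality $d_1\le d_i$ in the proof of Lemma~\ref{lem:stable} is what excludes such a root.
\end{example}

\section{Conclusion}

We have reproved the main theorem of \cite{LMR} for all exponents $1\le d_1\le\cdots\le d_n$ and every support with convex hull $\Delta$. The algebraic degree and the correctness of the homotopy both follow from the fact that the number of solutions is constant near the start system. The argument works in affine space throughout, and it shows that every path stays finite and nonsingular up to and including $t=1$.

\begin{thebibliography}{99}

\bibitem{Bernstein}
David~N. Bernstein.
\newblock The number of roots of a system of equations.
\newblock {\em Funkcional. Anal. i Prilo\v{z}en.}, 9(3):1--4, 1975.

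\bibitem{BB}
Viktoriia Borovik and Paul Breiding.
\newblock A short proof for the parameter continuation theorem.
\newblock arXiv:2302.14697, 2023.

\bibitem{Goertz}
Madeleine Goertz.
\newblock Linear optimization degrees of varieties.
\newblock arXiv:2612.32434, 2026.

\bibitem{Harris}
Joe Harris.
\newblock {\em Algebraic Geometry: A First Course}, volume 133 of {\em Graduate Texts in Mathematics}.
\newblock Springer-Verlag, New York, 1992.

\bibitem{HS}
Birkett Huber and Bernd Sturmfels.
\newblock A polyhedral method for solving sparse polynomial systems.
\newblock {\em Math. Comp.}, 64(212):1541--1555, 1995.

\bibitem{LSSV}
George Labahn, Mohab Safey El~Din, \'Eric Schost, and Thi~Xuan Vu.
\newblock Homotopy techniques for solving sparse column support determinantal polynomial systems.
\newblock arXiv:2009.00844, 2020.

\bibitem{LMR}
Julia Lindberg, Leonid Monin, and Kemal Rose.
\newblock A polyhedral homotopy algorithm for computing critical points of polynomial programs.
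\newblock arXiv:2302.04117, 2023.

\bibitem{LMRdegree}
Julia Lindberg, Leonid Monin, and Kemal Rose.
\newblock The algebraic degree of sparse polynomial optimization.
\newblock arXiv:2308.07765, 2023.

\bibitem{MRWW}
Laurentiu~G. Maxim, Jose~Israel Rodriguez, Botong Wang, and Lei Wu.
\newblock Linear optimization on varieties and Chern--Mather classes.
\newblock arXiv:2208.09073, 2022.

\bibitem{Mondal}
Pinaki Mondal.
\newblock How many zeroes? Counting the number of solutions of systems of polynomials via geometry at infinity (Draft III).
\newblock arXiv:1806.05346.

\bibitem{MS}
Alexander~P. Morgan and Andrew~J. Sommese.
\newblock Coefficient-parameter polynomial continuation.
\newblock {\em Appl. Math. Comput.}, 29(2):123--160, 1989.

\bibitem{NR}
Jiawang Nie and Kristian Ranestad.
\newblock Algebraic degree of polynomial optimization.
\newblock {\em SIAM J. Optim.}, 20(1):485--502, 2009.

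\bibitem{SW}
Andrew~J. Sommese and Charles~W. Wampler.
\newblock {\em The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}.
\newblock World Scientific, 2005.

\end{thebibliography}

\end{document}
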